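# The exact minimax regret of singular value shrinkage in low-rank matrix denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times m$ matrix of rank at most $r$ is observed in Gaussian noise of variance $\tau^2$. Bigot, Deledalle and Féral showed that minimizing Stein's unbiased risk estimate (SURE) recovers the optimal shrinkage asymptotically, for a fixed number of distinct supercritical spikes. We determine how closely optimal shrinkage can be approached, including the leading constant. For $n\le m\lesssim n$ and $n^\varepsilon\le r\le n^{1-\varepsilon}$, the minimax regret against the best shrinkage in hindsight is
$$(\mathcal A_*+o(1))\,\frac4\pi\,\tau^2r^{2/3}n^{1/3}\bigl(1+\sqrt{n/m}\bigr)^{-2/3},$$
where the universal constant $\mathcal A_*$ is the value of a planar area problem. A smoothed SURE rule, which does not use the rank, attains it. We also compute the regret of this rule at each signal, and show that knowing the singular values of the signal would not improve the leading term. These singular values may be repeated, subcritical, critical or arbitrarily large.

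## 1 Introduction

### 1.1 Low-rank matrix denoising with Gaussian noise

We observe
$$\mathbf Y=\mathbf X+\mathbf W\in\mathbb R^{n\times m},\qquad n\le m,$$
where $\mathbf W$ has independent $N(0,\tau^2)$ entries and $\tau$ is known. The signal $\mathbf X$ is deterministic, with singular values $\theta_1\ge\dots\ge\theta_n$, and $\theta_i=0$ for $i>r$. Put $\nu=m-n$ and $c_+=\sqrt n+\sqrt m$.

### 1.2 Spectral estimators and their regret

Let $\mathbf Y=\sum_k\sigma_k\mathbf u_k\mathbf v_k^t$ be the singular value decomposition, with $\sigma_1>\dots>\sigma_n$. A spectral estimator replaces the $\sigma_k$ by other coefficients $f_k$. Its Frobenius loss is smallest for the *oracle coefficients*
$$d_k=\mathbf u_k^t\mathbf X\mathbf v_k .$$
The regret of an arbitrary estimator $\check{\mathbf X}$ is
$$\operatorname{Reg}(\check{\mathbf X},\mathbf X)=\mathbb E\|\check{\mathbf X}-\mathbf X\|_F^2-\mathbb E\Bigl\|\sum_kd_k\mathbf u_k\mathbf v_k^t-\mathbf X\Bigr\|_F^2 .$$
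For a spectral estimator it equals $\mathbb E\sum_k(f_k-d_k)^2$.

### 1.3 Investigated spectral estimator

Take $\tau=1$; the general case follows by scaling. Let $\lambda_1\ge\dots\ge\lambda_{n+m}$ list the numbers $\pm\sigma_k$ together with $\nu$ zeros. The SURE rule of [BDF17] can be written as
$$f_k=\Bigl(\sigma_k-\frac1{2\sigma_k}-\sum_{l\ne k}\frac1{\sigma_k-\lambda_l}\Bigr)_+\mathbf 1\{\sigma_k>c_+\}.\tag{1.1}$$
We remove the cutoff at $c_+$ and smooth the singular kernel. For $\eta>0$, set
$$\hat h_\eta(x)=x-\sum_{j=1}^6(-1)^{j-1}\binom6j\sum_l\frac{x-\lambda_l}{(x-\lambda_l)^2+j^2\eta^2}.$$

**Definition 1.1.** For each $k$, intersect successively the intervals with center $\hat h_\eta(\sigma_k)$ and radius $(\log n)^4/\eta$, for $\eta=1/n,2/n,4/n,\dots\le\sqrt n$. Let $\tilde d_k$ be the midpoint of the last nonempty intersection. For $k\le n/2$, put $\hat d_k=\tilde d_k$. For $k>n/2$, let $\hat d_k$ be the projection of $\tilde d_k$ onto $[-|\tilde d_{k_0}|,|\tilde d_{k_0}|]$, where $k_0=\lceil n/4\rceil$. The estimator is $\hat{\mathbf X}=\sum_k\hat d_k\mathbf u_k\mathbf v_k^t$.

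Given the singular values, the coefficients cost $O(nm\log n)$ operations.

### 1.4 Main contributions

#### 1.4.1 The regret at each signal and the minimax constant

For a probability measure $\mu$ on $\mathbb R$, define
$$\mathcal A(\mu)=\operatorname{Area}\Bigl\{(u,v)\in(0,\infty)^2:\int\frac{\mu(d\xi)}{(u-\xi)^2+v^2}\ge2u\Bigr\},\qquad\mathcal A_*=\sup_\mu\mathcal A(\mu).$$
Lemma 4.4 shows that $3\sqrt3/4\le\mathcal A_*\le\frac32(4\pi)^{1/3}$. A signal enters through its spectrum, rescaled around the detection threshold:
$$\mu_{\mathbf X}=\frac1r\sum_{i=1}^r\delta_{(\theta_i^2/\tau^2-\sqrt{nm})/A},\qquad A=\bigl(rc_+^2\sqrt{nm}\bigr)^{1/3}.$$
The scale of the regret is
$$\mathcal R=\frac4\pi\,\tau^2r^{2/3}n^{1/3}\bigl(1+\sqrt{n/m}\bigr)^{-2/3}.$$

**Theorem 1.2.** *Fix $K\ge1$ and $0<\varepsilon<1/2$. There is $\gamma>0$ such that the following holds for all large $n$, uniformly over $n\le m\le Kn$ and $n^\varepsilon\le r\le n^{1-\varepsilon}$.*

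*(i) For every $\mathbf X$ of rank at most $r$,*
$$\bigl|\operatorname{Reg}(\hat{\mathbf X},\mathbf X)-\mathcal R\,\mathcal A(\mu_{\mathbf X})\bigr|\le n^{-\gamma}\mathcal R .$$

*(ii) For every such $\mathbf X$ and every estimator $\check{\mathbf X}$, which may depend on $\theta_1,\dots,\theta_n$,*
$$\iint\operatorname{Reg}(\check{\mathbf X},O_1\mathbf XO_2)\,dO_1\,dO_2\ge\mathcal R\bigl(\mathcal A(\mu_{\mathbf X})-n^{-\gamma}\bigr),$$
*where $O_1,O_2$ are independent Haar orthogonal matrices.*

*(iii) With the infimum taken over all estimators,*
$$\inf_{\check{\mathbf X}}\ \sup_{\operatorname{rank}\mathbf X\le r}\operatorname{Reg}(\check{\mathbf X},\mathbf X)=(\mathcal A_*+o(1))\,\mathcal R,$$
*and $\hat{\mathbf X}$ attains this value.*

For an orthogonally equivariant estimator, the integrand in (ii) is constant. Thus $\hat{\mathbf X}$ is optimal among equivariant estimators at every signal, up to $o(\mathcal R)$.

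#### 1.4.2 Comparison with existing shrinkage rules

In the spiked model of [BDF17], the rank is fixed and $\tau^2=1/m$. Part (i) with $r=\lceil n^\varepsilon\rceil$ gives
$$\mathbb E\sum_{k=1}^n(\hat d_k-d_k)^2=O(n^{-2/3+\varepsilon})\qquad\text{for every }\varepsilon>0.$$
This covers all $n$ coefficients and needs no separation between the spikes or from the threshold.

When the rank grows, discarding the bulk loses a factor $r$ in regret. The next statement applies to (1.1) and to the shrinker of [GD17].

**Proposition 1.3.** *In the range of Theorem 1.2, let $\theta_1=\dots=\theta_r=\tau(nm)^{1/4}$. Every spectral estimator with $f_k=0$ whenever $\sigma_k\le\tau c_+$ has regret at least $c\,r\,\mathcal R$, where $c>0$ depends only on $K$.*

Our results have three limitations. The constant $\mathcal A_*$ is characterized variationally and is not evaluated in closed form. No exact constant is claimed for bounded $r$ or for $r\asymp n$. The radius $(\log n)^4/\eta$ is chosen for the proofs and has not been calibrated numerically.

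### 1.5 Related results in the literature

The limiting optimal shrinker at fixed rank was found in [SN13, Nad14, GD17]. SURE for spectral estimators was developed in [CST13], and [BDF17] connected the two approaches. A recent SURE-based thresholding rule appears in [YWY26].

For rank proportional to the dimension, the limiting shrinker is expressed through a Hilbert transform [BABP16, TEKMZ22]. It is the function $h$ of Section 2. Pourkamali and Macris [PM24] estimate it from the resolvent and prove a supporting trace relation for signals of bounded normalized norm. For covariance matrices, smoothing Stein's singular formula is an idea of Ledoit and Wolf [LW22], and convergence rates for nonlinear shrinkage are given in [LP24]. These works identify or approximate the leading term of the oracle risk. Theorem 1.2 identifies the unavoidable excess over that risk.

Several tools are borrowed. The bandwidth selection is the Lepski-type rule of [GN97]. Proposition 2.3 adapts the method of characteristics of [HL19], and the conformal description uses [Bia97]. Integration by parts on the orthogonal group is used as in Stein's method; see [Mec19]. Fluctuations of eigenvector overlaps in the bulk of deformed Wigner matrices were obtained in [CEHK23]. Here the relevant overlaps lie near the edge, under a critical deformation of growing rank, and we compute their variance conditionally on the spectrum.

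### 1.6 Organization of the paper

Section 2 locates the empirical singular values. Section 3 studies the oracle coefficients given these values. Section 4 splits the regret into three spectral regions and deduces Theorem 1.2. Appendix A contains the remaining proofs.

## 2 Location of the empirical singular values

From now on $\tau=1$, and $m,r$ are as in Theorem 1.2. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$ and $\varepsilon$. An event is *overwhelming* if its complement has probability $O(n^{-b})$ for every fixed $b$, uniformly in $\mathbf X,m,r$. We write $U\prec V$ if $\{|U|\le n^bV\}$ is overwhelming for every fixed $b>0$. The upper half-plane is $\mathbb H$. Put
$$s=(n/r)^{1/3},\qquad w_c=\sqrt{nm},\qquad\rho_*=2A/c_+,\qquad\kappa=r/\rho_* .$$
Then $\mathcal R=\rho_*^2/\pi\asymp rs$, $A\asymp n/s$ and $\kappa\asymp\sqrt{r/s}$.

### 2.1 A deterministic equivalent

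By [DS07], for each $t\ge0$ there is a unique Stieltjes transform $S_t$ of a measure of mass $n$ on $\mathbb R_+$ such that
$$S_t(\zeta)=\sum_{i=1}^n\Bigl(\frac{\theta_i^2}{1+tS_t}-(1+tS_t)\zeta+t\nu\Bigr)^{-1}.\tag{2.1}$$
This measure is the limit, as $j\to\infty$, of $j^{-1}$ times the counting measure of the squared singular values of $\mathbf X\otimes I_j$ plus Gaussian noise of variance $t/j$.

Let $g_t(z)=2zS_t(z^2)-\nu/z$ and $g=g_1$. Then $g(z)=\int(\lambda-z)^{-1}\mathsf N(d\lambda)$ for a symmetric measure $\mathsf N$ of mass $n+m$. Interlacing and the Marchenko–Pastur law give
$$\mathsf N((c_+-y,\infty))\le r+Cn^{1/4}y^{3/2},\qquad y\ge0.\tag{2.2}$$
Define
$$\Omega(\zeta)=\zeta(1+S_1(\zeta))-\nu,\qquad F(z)=z+g(z)=\frac{2\Omega(z^2)+\nu-z^2}{z},\qquad D(z)=\Omega'(z^2).$$
The signal will be described by
$$\chi(w)=\sum_{i\le r}\Bigl(\frac1{w-\theta_i^2}-\frac1w\Bigr),\qquad a(w)=\sum_{i\le r}\frac{\theta_i^2}{|w-\theta_i^2|^2}.$$

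**Lemma 2.1.** *Every point $\Omega\in\mathbb H$ determines a unique $w\in\mathbb H$, and then a number $\zeta$, through*
$$\Omega=w+n+w\chi,\qquad\zeta=\frac{\Omega(\Omega+\nu)}w=c_+^2+\frac{(w-w_c)^2}w+(2w+n+m)\chi+w\chi^2.\tag{2.3}$$
*The set $\{\Omega\in\mathbb H:\operatorname{Im}\zeta>0\}$ is the region above a continuous graph, and its boundary in $\mathbb H$ is $\{\operatorname{Im}\zeta=0\}$. The function $\Omega(\zeta)$ maps $\mathbb H$ conformally onto this region, inverts (2.3), and extends to a homeomorphism of the closures. Moreover $\operatorname{Re}\Omega'\ge1/2$ and $\mathsf N(\{0\})=\nu$.*

For $x>0$ we may therefore write $F(x)=h(x)+i\rho(x)$, where $\rho/\pi$ is the density of $\mathsf N$. By (2.3), $\operatorname{Im}\Omega=(1-a)\operatorname{Im}w$. Taking imaginary parts in $\zeta w=\Omega(\Omega+\nu)$ gives
$$h(x)=\frac{xa}{1-a}\qquad\text{where }\rho(x)>0.\tag{2.4}$$

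Let $\mathcal B(x,t)=[x-t,x+t]+i[0,t]$, and let $\operatorname{osc}$ denote oscillation.

**Lemma 2.2.** *For real $\xi$ and $t>0$, we have $\operatorname{osc}_{\mathcal B(\xi,t)}\Omega\lesssim\operatorname{Im}\Omega(\xi+it)$. In particular, $|\Omega(\zeta)|\lesssim|\zeta|+n$. If $x\ge\sqrt n$, $0<\eta\le t\le x/4$ and $z=x+it$, then*
$$\operatorname{osc}_{\mathcal B(x,t)}\operatorname{Re}F\lesssim t|D(z)|\lesssim\operatorname{Im}F(z)\asymp\operatorname{Im}\Omega(z^2)/x,$$
$$\sup_{\mathcal B(x,t)}\operatorname{Im}F\lesssim\operatorname{Im}F(z),\qquad\int_{x-t}^{x+t}|D(y+i\eta)|\,dy\lesssim\operatorname{Im}F(z)\log\frac{2t}\eta .$$

Since $\operatorname{Re}D\ge1/2$ on $\mathbb H$, the Schwarz–Pick lemma gives $|D'(z)|\le|D(z)|/\operatorname{Im}z$. Hence $t|D(x+it)|$ is nondecreasing in $t$. For $x\ge\sqrt n$, define $t(x)$ by
$$t(x)^2\,|D(x+it(x))|=1 .$$
By Lemma 2.2, $n^{-1/2}\lesssim t(x)\le\sqrt2$.

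### 2.2 A local law for arbitrary signals

Let $\hat g(z)=\sum_l(\lambda_l-z)^{-1}$.

**Proposition 2.3.** *With overwhelming probability,*
$$|\hat g(x+i\eta)-g(x+i\eta)|\lesssim(\log n)^3/\eta$$
*for all $n^{-10}\le\eta\le n$ and all $x$ within distance $n^2$ of some $\pm\theta_i$. Also, $\#\{l:\lambda_l\in I\}-\mathsf N(I)\prec1$, simultaneously for all intervals $I$ whose endpoints have modulus in $[1/n,n]$.*

## 3 Fluctuations of the oracle coefficients

Give each pair $(\mathbf u_k,\mathbf v_k)$ an independent random sign. Under pure noise, the two frames are independent, Haar distributed and independent of $\sigma$, and $\sigma$ has density
$$\mathsf p_0(\sigma)\propto e^{-|\sigma|^2/2}\prod_k\sigma_k^\nu\prod_{k<l}|\sigma_k^2-\sigma_l^2|.$$
The likelihood ratio for the signal $\mathbf X$ is $\exp(\langle\sigma,d\rangle-\|\mathbf X\|_F^2/2)$. Let $e^{\Phi(\sigma)}$ be its Haar average. Then $\sigma$ has density $\mathsf p=\mathsf p_0e^\Phi$, and
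$$\mathbb E[e^{\langle c,d\rangle}\mid\sigma]=e^{\Phi(\sigma+c)-\Phi(\sigma)},\qquad c\in\mathbb R^n.\tag{3.1}$$
The function $\Phi$ is convex and invariant under signed permutations.

### 3.1 Individual coefficients

**Proposition 3.1.** *With overwhelming probability,*
$$\log\mathbb E[e^{td_k}\mid\sigma]\le\int_{\sigma_k}^{\sigma_k+t}h(y)\,dy+(\log n)^5$$
*for all $k$ and all $|t|\le n$ such that $\min(\sigma_k,\sigma_k+t)\ge1/n$.*

**Corollary 3.2.** *(a) If $\sigma_k\ge\sqrt n$, then $|d_k-h(\sigma_k)|+|\tilde d_k-h(\sigma_k)|\prec1/t(\sigma_k)$.*

*(b) Suppose that $F$ continues analytically to the disc $|z-\sigma_k|\le\ell$, with $|F-F(\sigma_k)|\le R$ there. Suppose also that $\ell\le\sigma_k/2$, $\max(\ell,R)\lesssim\sqrt n$ and $R\ell\gtrsim1$. Then*
$$|\tilde d_k-h(\sigma_k)|\prec\frac{(R\ell)^{1/7}}\ell,\qquad|d_k-h(\sigma_k)|^2\prec\ell^{-2}+\sup_{|y-\sigma_k|\le\ell}|h'(y)|.$$

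### 3.2 Blocks of nearby coefficients

These bounds are too coarse to identify a constant. We obtain it by rotating a block of singular vectors. The next result shows that, within a block, one number $v$ is both the slope of the conditional means and the average conditional variance.

**Proposition 3.3.** *Let $B_0$ and $\Lambda=\operatorname{diag}(y_1,\dots,y_N)$ be symmetric and traceless. Assume $\|B_0\|\le\beta\sqrt N$ and $\|\Lambda\|\le T$, where $\beta,T\ge1$ and $T^4\le N$. Let $B=OB_0O^t$, where $O$ has density proportional to $e^{\operatorname{tr}\Lambda B}$ on $SO(N)$. With $v=2\|B_0\|_F^2/N^2$,*
$$\sum_k(\mathbb EB_{kk}-vy_k)^2\lesssim\beta^6T^4,\qquad\sum_k\operatorname{Var}B_{kk}=Nv+O(\beta^6T^2\sqrt N).$$

## 4 The regret in three spectral regions

Let $M=n^\delta$, where $\delta>0$ is sufficiently small in terms of $\varepsilon$. Put $x_+=c_++M^2\kappa$.

**Proposition 4.1 (bulk).** *There is a deterministic point $x_-$ with $c_+-x_-\asymp M^2\kappa$ and $\operatorname{Re}\Omega(x_-^2)=n+w_c+O(A/M^2)$ such that*
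$$\sum_{\sigma_k<x_-}(\hat d_k-d_k)^2\prec\mathcal R/M .$$
*With overwhelming probability, $\sigma_k<x_-$ for all $k>n/2$.*

**Proposition 4.2 (outliers).** $\displaystyle\sum_{\sigma_k>x_+}(\hat d_k-d_k)^2\prec\mathcal R/M$.

**Proposition 4.3 (critical region).** *For some $\gamma>0$, both*
$$\mathbb E\sum_{x_-\le\sigma_k\le x_+}(\hat d_k-d_k)^2\qquad\text{and}\qquad\mathbb E\sum_{x_-\le\sigma_k\le x_+}\operatorname{Var}(d_k\mid\sigma)$$
*equal $\mathcal R\,(\mathcal A(\mu_{\mathbf X})+O(n^{-\gamma}))$.*

**Lemma 4.4.** *For $U\ge2$, the part of the set defining $\mathcal A(\mu)$ with $u\notin[U^{-2},U]$ has area $O(U^{-1}\log U)$, uniformly in $\mu$. The functional $\mathcal A$ is weakly continuous, and $3\sqrt3/4\le\mathcal A_*\le\frac32(4\pi)^{1/3}$.*

Exceptional events never affect our expectations. Indeed, $|d_k-\sigma_k|\le\|\mathbf W\|$ and $|\tilde d_k-\sigma_k|\lesssim n^2$ for all $k$, and $\sigma_k\le\|\mathbf W\|$ for $k>n/2$.

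*Proof of Theorem 1.2.* Adding Propositions 4.1–4.3 and decreasing $\gamma$ gives (i).

For (ii), use the uniform prior on the orbit of $\mathbf X$. By sign symmetry, the posterior mean is $\sum_k\mathbb E[d_k\mid\sigma]\mathbf u_k\mathbf v_k^t$. It minimizes the average risk, and its regret is $\mathbb E\sum_k\operatorname{Var}(d_k\mid\sigma)$. Proposition 4.3 bounds this from below.

The upper bound in (iii) follows from (i). Since $r\to\infty$ and $w_c/A\to\infty$, every probability measure on $\mathbb R$ is a weak limit of admissible measures $\mu_{\mathbf X}$. The lower bound follows from (ii) and the continuity of $\mathcal A$. ∎

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 2.1

We use the following fact from [Bia97]. Let $f(\omega)=b+\int(y-\omega)^{-1}\varpi(dy)$, with $b$ real and $\varpi$ a finite positive measure. The set
$$\Bigl\{\omega\in\mathbb H:\int|y-\omega|^{-2}\varpi(dy)<1\Bigr\}=\{\omega\in\mathbb H:\operatorname{Im}(\omega-f(\omega))>0\}$$
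is the region above a continuous graph. The map $\omega-f(\omega)$ sends it conformally onto $\mathbb H$ and extends to a homeomorphism of the closures.

With $b=-n$ and $\varpi=\sum\theta_i^2\delta_{\theta_i^2}$, this defines $w$ as an analytic function of $\Omega\in\mathbb H$. Put $\beta=\Omega/w=1+\sum_{i\le n}(w-\theta_i^2)^{-1}$, so that $\operatorname{Im}\beta<0$. Then $\zeta=(\Omega+\nu)\beta=\Omega-f(\Omega)$, where
$$f(\Omega)=\sum_{i\le n}\Bigl(\frac{\theta_i^2}\Omega-\frac1\beta\Bigr)^{-1}-\nu\beta .\tag{A.1}$$
This function maps $\mathbb H$ into $\mathbb H$ and is analytic and real near infinity on the real axis. It therefore has the form above, and the fact applies a second time. On the resulting region $|f'|<1$, so the derivative $1/(1-f')$ of the inverse has real part at least $1/2$.

To identify this inverse, take $\zeta\in\mathbb H$. Then $\Omega(\zeta)\in\mathbb H$. With $\beta=1/(1+S_1)$ and $w=\Omega(\zeta)/\beta$, equation (2.1) becomes $\beta=1+\sum(w-\theta_i^2)^{-1}$. Hence $w\in\mathbb H$ and (2.3) holds.

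Finally, let $\zeta\to0$. Then $\Omega(\Omega+\nu)=\zeta w\to0$, while $\Omega(0)=-\nu-\alpha$, where $\alpha$ is the atom at zero of the measure associated with $S_1$. Thus $\alpha=0$. ∎

### A.2 Proof of Lemma 2.2

Split the Herglotz measure of $\Omega'$ into its restriction to $[\xi-2t,\xi+2t]$ and the remainder. The restriction has mass $O(t|\Omega'(\xi+it)|)$. The remainder, including the constant term, contributes $O(|\Omega'(\xi+it)|)$ to $\Omega'$ on $\mathcal B(\xi,t)$.

A primitive of $1/(i(y-\zeta))$ has bounded real part. Therefore
$$\operatorname{osc}_{\mathcal B(\xi,t)}\operatorname{Re}\Omega\lesssim t|\Omega'(\xi+it)|,\qquad\int_{\xi-t}^{\xi+t}|\Omega'(y+i\eta)|\,dy\lesssim t|\Omega'(\xi+it)|\log\frac{2t}\eta .$$
By Schwarz–Pick, $t|\Omega'(\xi+it)|\le\operatorname{Im}\Omega(\xi+it)$. Also, $\operatorname{Im}\Omega$ increases along vertical lines, so Harnack's inequality bounds it on the box by $C\operatorname{Im}\Omega(\xi+it)$. This proves the oscillation bound for $\Omega$. Taking $\xi=0$ and $t=|\zeta|+n$ gives the bound on $|\Omega|$.

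For $x\ge\sqrt n$ and $z\in\mathcal B(x,x/4)$, it follows that
$$F(z)=\frac2x\,\Omega(z^2)+\frac\nu x-x+O(|z-x|).$$
The error is absorbed because $|D|\ge1/2$ and both $\operatorname{Im}F(z)$ and $\operatorname{Im}\Omega(z^2)/x$ are at least $\operatorname{Im}z$. The map $z\mapsto z^2/x$ has bounded distortion on this box, so the estimates transfer to $F$ and $D$. ∎

We record a crude consequence. On $\{\operatorname{Re}z\ge1/(2n),\ 0\le\operatorname{Im}z\le1\}$,
$$\operatorname{Im}F\text{ and the oscillation of }F\text{ on unit boxes are }O(n^2).\tag{A.2}$$

### A.3 Proof of Proposition 2.3

Let $\mathbf Y_t$ be a matrix Brownian motion started at $\mathbf X$. Let $G$ be the resolvent of $\left(\begin{smallmatrix}0&\mathbf Y_t\\\mathbf Y_t^t&0\end{smallmatrix}\right)$ at $z=x+i\eta$, and put $\hat g_t=\operatorname{tr}G$. The two diagonal blocks of $G$ have traces $(\hat g_t\pm\nu/z)/2$. Itô's formula gives
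$$d\hat g_t=\tfrac14\partial_z(\hat g_t^2-\nu^2/z^2)\,dt+E_t\,dt+d\mathcal M_t,$$
where $\mathcal M$ is a martingale and
$$|E_t|\lesssim\|G^2\|_F\|G\|_F\le\frac{\operatorname{Im}\hat g_t}{\eta^2},\qquad d\langle\mathcal M\rangle_t\lesssim\frac{\operatorname{Im}\hat g_t}{\eta^3}\,dt .$$
Implicit differentiation of (2.1) gives $\partial_tS_t=\partial_\zeta(\zeta S_t^2-\nu S_t)$. Hence $g_t$ satisfies the same equation without $E$ and $\mathcal M$, and $g_0=\hat g_0$.

Solve $\dot z_t=-g_t(z_t)/2$ backward from $z_1=z$, and put $\eta_t=\operatorname{Im}z_t$. Then $\eta\le\eta_t\le(\eta^2+n+m)^{1/2}$. Along this path,
$$\frac d{dt}(\eta_t\operatorname{Im}g_t)=-\tfrac12(\operatorname{Im}g_t)^2+\tfrac12\nu^2\eta_t\operatorname{Im}z_t^{-3}\le0,\tag{A.3}$$
because $\operatorname{Im}g_t\ge\nu\eta_t/|z_t|^2$ and $\operatorname{Im}z_t^{-3}\le\eta_t/|z_t|^4$. The difference $\Delta_t=(\hat g_t-g_t)(z_t)$ satisfies
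$$d\Delta_t=\tfrac12\hat g_t'\Delta_t\,dt+E_t\,dt+d\mathcal M_t .\tag{A.4}$$

Suppose first that $\eta\operatorname{Im}g(z)\ge C_1(\log n)^3$, with $C_1$ large. Stop when $|\Delta_t|$ reaches $\operatorname{Im}g_t/\log n$. Before that time,
$$\tfrac12|\hat g_t'|\le(1+1/\log n)|\dot\eta_t|/\eta_t,\qquad\int_0^t|E|\lesssim\eta_t^{-1},\qquad\langle\mathcal M\rangle_t\lesssim\eta_t^{-2}.$$
The exponential martingale inequality, applied on dyadic ranges of $\eta_t$, gives $|\mathcal M_t|\le\log n/\eta_t$ with overwhelming probability. Gronwall's lemma then yields
$$|\Delta_t|\lesssim\frac{\log n}{\eta_t}+\int_0^t\frac{\log n}{\eta_u}\,\frac{|\dot\eta_u|}{\eta_u}\,\frac{\eta_u}{\eta_t}\,du\lesssim\frac{(\log n)^2}{\eta_t},$$
with a constant independent of $C_1$. By (A.3), the stopping time is not reached.

At height $\eta=n$, the same conclusion follows directly from (A.4) and $\operatorname{Im}\hat g_t\le(n+m)/\eta_t$. A net of polynomial size makes both conclusions simultaneous in $z$.

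For any other $z$, move upward until $\eta\operatorname{Im}g=C_1(\log n)^3$ or $\eta=n$. Both $\eta\operatorname{Im}g$ and $\eta\operatorname{Im}\hat g$ increase with $\eta$. Hence $|g'|+|\hat g'|\lesssim(\log n)^3/\eta^2$ along this segment, and integration proves the first claim.

Let $\eta_*=n^{-10}$. Deforming the contour to height $n$ gives
$$\int_{x+i\eta_*}^{x'+i\eta_*}(\hat g-g)\,dz=O((\log n)^4)\tag{A.5}$$
whenever $|x-x'|\le2n$ and $[x,x']$ is in the range of the proposition. The imaginary part compares the two counting measures smoothed at scale $\eta_*$. By (A.2) and the first claim, both have mass $\prec1$ within $n^{-5}$ of an endpoint of $I$. Removing the smoothing gives the second claim. ∎

### A.4 Proofs of Proposition 3.1 and Corollary 3.2

Extend $\mathsf p$ symmetrically to $\mathbb R_+^n$ and by zero elsewhere. Translation invariance of Lebesgue measure gives, for fixed $t$,
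$$\mathbb E\sum_k\frac{\mathsf p(\sigma+te_k)}{\mathsf p(\sigma)}\le n .$$
With overwhelming probability, all these ratios are therefore at most $e^{(\log n)^2}$, for all $t\in n^{-5}\mathbb Z$ with $|t|\le2n$. For such $t$, formula (3.1) gives
$$\log\mathbb E[e^{td_k}\mid\sigma]\le(\log n)^2+\Bigl[\frac{y^2}2-\sum_{\lambda_l\ne\pm\sigma_k}\log|y-\lambda_l|\Bigr]_{y=\sigma_k}^{y=\sigma_k+t}.$$

Call a grid point $t$ admissible if $\sigma_k+t\ge1/(2n)$ and $\sigma_k+t$ is at distance at least $n^{-6}$ from every $\lambda_l$. Replace $|y-\lambda_l|$ by $|y+i\eta_*-\lambda_l|$. At the upper endpoint this costs $O(1)$ when $t$ is admissible. At the lower endpoint it only increases the bound. Restoring the two omitted terms costs $O(\log n)$.

The bracket is thus at most
$$\operatorname{Re}\int_{\sigma_k+i\eta_*}^{\sigma_k+t+i\eta_*}(z+\hat g(z))\,dz+O(\log n)=\int_{\sigma_k}^{\sigma_k+t}h+O((\log n)^4),$$
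by (A.5) and (A.2). Every $t$ in the statement has admissible grid points within $n^{-3}$ on both sides. The logarithmic moment generating function is convex, and by (A.2) the integral of $h$ is affine up to $O(1)$ between these points. This proves the proposition.

Chernoff's bound now gives, for any $\sigma$-measurable $t>0$ such that $\pm t$ are allowed in the proposition,
$$|d_k-h(\sigma_k)|\prec1/t+\operatorname{osc}_{[\sigma_k-t,\sigma_k+t]}h .$$
In case (a), take $t=t(\sigma_k)$ and use Lemma 2.2. In case (b), take $t=\min(\ell,(\sup|h'|)^{-1/2})$.

It remains to bound $\tilde d_k$. By Proposition 2.3, up to an error $O((\log n)^3/\eta)$, the quantity $h(\sigma_k)-\hat h_\eta(\sigma_k)$ is the sixth difference
$$\sum_{j=0}^6(-1)^j\binom6j\operatorname{Re}F(\sigma_k+ij\eta).$$
Suppose this is $O(1/\eta)$ for all $\eta\le\eta_0$. Then all intervals of Definition 1.1 up to $\eta_0$ contain $h(\sigma_k)$, and so $|\tilde d_k-h(\sigma_k)|\prec1/\eta_0$. In case (a), Lemma 2.2 allows $\eta_0=t(\sigma_k)/6$. In case (b), the difference is $O(R(\eta/\ell)^6)$, which allows $\eta_0\asymp\ell(R\ell)^{-1/7}$. Both choices lie in the range of the grid. ∎

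### A.5 Proof of Proposition 3.3

Under Haar measure on $SO(N)$, a real function that is $L$-Lipschitz for the Frobenius norm is sub-Gaussian with variance proxy $CL^2/N$ [Mec19]. The exponent $\operatorname{tr}\Lambda B$ has Haar mean zero and Lipschitz constant at most $2\beta TN$. The tilted density therefore has second moment at most $e^{C\beta^2T^2N}$.

Let $\Psi:SO(N)\to\mathbb R^N$ be $L$-Lipschitz, with Haar mean $\bar\Psi$. Summing the coordinate variances shows that $|\Psi-\bar\Psi|$ has Haar mean $O(L)$. By concentration and Cauchy–Schwarz, under the tilted law,
$$\mathbb P\bigl(|\Psi-\bar\Psi|>L(C+y)\bigr)\le e^{C\beta^2T^2N-cNy^2}.$$
Hence $\|\Psi-\bar\Psi\|_{L^2}\lesssim\beta TL$.

Apply this to the diagonals of $B$, $B^2$ and $B\Lambda B$. Their Lipschitz constants are $O(\beta\sqrt N)$, $O(\beta^2N)$ and $O(\beta^2NT)$. The Haar means of their entries are $0$, $Nv/2$ and $O(\beta^2T)$, the last because $\operatorname{tr}\Lambda=0$. With
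$$v_k=\frac2N\sum_{l\ne k}B_{kl}^2,\qquad m_k=\frac2N\bigl(y_k(B^2)_{kk}-(B\Lambda B)_{kk}\bigr),$$
we obtain
$$\mathbb E\sum_kv_k=Nv+O(\beta^4T^2),\qquad\mathbb E\sum_k(m_k-vy_k)^2\lesssim\beta^6T^4.\tag{A.6}$$

Under a rotation in the $(k,l)$ plane, the derivatives of $B_{kk}$, $B_{kl}$ and $\operatorname{tr}\Lambda B$ are $2B_{kl}$, $B_{ll}-B_{kk}$ and $2(y_k-y_l)B_{kl}$. Integrate the derivative of $\phi(B_{kk})B_{kl}e^{\operatorname{tr}\Lambda B}$ over the group and sum over $l\ne k$. This gives
$$\mathbb E[(B_{kk}-m_k)\phi(B_{kk})]=\mathbb E[v_k\phi'(B_{kk})].$$
The choice $\phi=1$ and (A.6) prove the first assertion.

Next take $\phi(b)=b-vy_k$ and put $V=\mathbb E\sum_k(B_{kk}-vy_k)^2$. Then
$$V=Nv+O(\beta^4T^2+\beta^3T^2\sqrt V).$$
Since $v\le2\beta^2$ and $T^2\le\sqrt N$, it follows that $V=Nv+O(\beta^6T^2\sqrt N)$. Subtracting the squared means proves the second assertion. ∎

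### A.6 Proof of Proposition 4.1

**Parametrization of the bulk.** Let $\varphi_0=M/s$. Write $w=bw_ce^{i\varphi}$, with $1/2\le b\le2$ and $\varphi_0/2\le\varphi\le\pi$. Then $\operatorname{dist}(w,\mathbb R_+)\asymp n\varphi$. Put $\alpha=r/(n\varphi^2)$, so that $\alpha/\varphi\lesssim M^{-3}$.

The term $E=(2w+n+m)\chi+w\chi^2$ in (2.3) is real on $\mathbb R_-$. Directly from the definitions,
$$|E^{(j)}(w)|\lesssim r\varphi^{-1}(n\varphi)^{-j}\quad(j\le2),\qquad a\lesssim\alpha,\qquad|\nabla a|\lesssim\frac\alpha{n\varphi}.$$
Moreover,
$$\frac{\operatorname{Im}\zeta}{\operatorname{Im}w}=1-b^{-2}+\frac{\operatorname{Im}E}{\operatorname{Im}w}.$$
The last term is $O(\alpha)$, and its derivatives in $(b,\varphi)$ are $O(\alpha/\varphi)$. Near $\varphi=\pi$, this follows by writing it as the average of $\operatorname{Re}E'$ on a vertical segment. The zero set is therefore an arc $b(\varphi)=1+O(\alpha)$ with $b'=o(1)$. Since $a<1$ there, Lemma 2.1 shows that the arc parametrizes an interval of the support, through $x(\varphi)^2=\zeta$.

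On this arc,
$$|d\zeta/dw|\asymp\sin\varphi,\qquad|d^2\zeta/dw^2|\asymp1/n .\tag{A.7}$$
Away from $\pi$, this follows from $d\zeta/dw=1-w_c^2/w^2+O(\alpha)$. Near $\pi$, use Taylor's formula at the real endpoint $w_\pi$, where $d\zeta/dw=0$. Consequently
$$x(\varphi)^2-x(\pi)^2\asymp n(\pi-\varphi)^2,\qquad\rho\asymp\frac{n\sin\varphi}x\lesssim\sqrt n .$$

There is no mass in $(0,x(\pi))$. Indeed, $a<1$ on a neighborhood of $(-\infty,w_\pi]$. So the function $f$ of (A.1) is real and analytic on $(-\infty,\Omega_\pi]$, where $\Omega_\pi$ corresponds to $w_\pi$, and $f'(\Omega_\pi)=1$. Its representing measure thus satisfies $\int|y-\Omega|^{-2}\varpi(dy)<1$ whenever $\operatorname{Re}\Omega<\Omega_\pi$.

Set $x_-=x(\varphi_0)$. Its two stated properties follow from (2.3) and $b=1+O(\alpha)$.

**Errors on dyadic arcs.** Put $\ell=n\sin^2\varphi/x$ and $J=\rho\ell$. Note that $\ell\lesssim\min(x,\rho)$. By (A.7) and the inverse function theorem, $F$ continues analytically to a disc of radius $c\ell$ about $x$. There $zF(z)$ varies by $O(n\sin\varphi)$. Since $h\le x$, it follows that $F$ varies by $O(\rho)$. Differentiating (2.4) gives $|h'|\lesssim\alpha x/\ell$.

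Divide each half of the arc into pieces on which $\sin\varphi$ is constant up to a factor of two. A piece with $J\gtrsim1$ contains $\prec J$ singular values. By Corollary 3.2(b), its contribution to $\sum(\tilde d_k-d_k)^2$ is
$$\prec J\bigl(\alpha x/\ell+J^{2/7}\ell^{-2}\bigr)\lesssim r/\varphi+\rho^2J^{-5/7}.$$
The first term is at most $rs/M$. For $\varphi\le\pi/2$, the second is of order $n^{2/7}\varphi^{-1/7}\le r^{2/7}s$. For $\varphi\ge\pi/2$ and $J\gtrsim n/r$, it is $O(rs^{6/7})$. All are $O(\mathcal R/M)$ for small $\delta$, and there are $O(\log n)$ such pieces.

On the lower half, with $\psi=\pi-\varphi$, we have $J\asymp n^2\psi^3/(x(\pi)^2+n\psi^2)$. The remaining pieces therefore have total mass $O(n/r)$. Proposition 2.3, applied to a symmetric interval, shows that $\prec n/r$ singular values remain untreated.

**The final projection.** By the same proposition and (2.2), $\sigma_{k_0}$ lies in a piece with $\sin\varphi\asymp1$, and $\sigma_{k_0}-\sigma_k\gtrsim\sqrt n$ for $k>n/2$. This proves the last assertion of Proposition 4.1.

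The symmetries of $\Phi$ and (3.1) give
$$\mathbb E\bigl[\exp\{(\sigma_{k_0}\mp\sigma_k)(\pm d_k-d_{k_0})\}\mid\sigma\bigr]=1 .$$
Hence $(|d_k|-d_{k_0})_+\prec n^{-1/2}$ for $k>n/2$. Put $\epsilon_0=\sqrt{r/n}+n^{-5/14}$. By Corollary 3.2(b) and (2.4),
$$|\tilde d_{k_0}-d_{k_0}|\prec\epsilon_0,\qquad|\tilde d_{k_0}|\prec r/\sqrt n+\epsilon_0 .$$
For $k>n/2$, we conclude that
$$|\hat d_k-d_k|\prec\epsilon_0+\min\bigl(|\tilde d_k-d_k|,\ r/\sqrt n\bigr).$$
The projection and the untreated indices together cost $\prec n\epsilon_0^2+r\lesssim\mathcal R/M$. ∎

### A.7 A summation lemma and the proof of Proposition 4.2

**Lemma A.1.** *Let $x_0\ge\frac32\sqrt n$ and $t_0\le\sqrt n/10$. Put $V_0=\operatorname{Im}F(x_0+it_0)$ and assume $t_0V_0\ge1$. Let $\mathcal K$ be a set of indices with $|\sigma_k-x_0|\le t_0$, each satisfying $t(\sigma_k)>t_0$ or $\operatorname{Im}F(\sigma_k+it(\sigma_k))\le V$. Then*
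$$\sum_{k\in\mathcal K}t(\sigma_k)^{-2}\prec V_0(V+1/t_0).$$
*In particular, the sum over all $k$ with $|\sigma_k-x_0|\le t_0$ is $\prec V_0^2$.*

*Proof.* By Proposition 2.3, the number of singular values within $t$ of $x$ is $\prec1+t\operatorname{Im}F(x+it)$. Indices with $t(\sigma_k)>t_0$ thus contribute $\prec V_0/t_0$.

Group the other indices according to the dyadic size $t$ of $t(\sigma_k)$, and cut the line into cells of length $t$. On a cell occupied by this group, $|D(y+it)|\asymp t^{-2}$. The integral bound in Lemma 2.2 shows that there are $\prec tV_0$ such cells. On each of them, $1\lesssim t\operatorname{Im}F(y+it)\lesssim tV$, so each holds $\prec tV$ singular values. The group contributes $\prec V_0V$, and there are $O(\log n)$ groups. For the last claim, Lemma 2.2 allows $V=CV_0$. ∎

We turn to Proposition 4.2. By [LR10, Theorem 2],
$$\mathbb P(\|\mathbf W\|\ge c_++y)\le C\exp(-cn^{1/4}y^{3/2}),\qquad0<y\le c\sqrt n .$$
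By interlacing, at most $r$ singular values exceed $x_+$, with overwhelming probability. For $x\ge x_+$, (2.2) gives
$$1+\int_{\lambda\le c_+}\frac{\mathsf N(d\lambda)}{(x-\lambda)^2}\le\frac Q2,\qquad Q:=Cs/M .$$
Let $\eta(x)$ be the least $\eta\ge Q^{-1/2}$ such that $\operatorname{Im}F(x+i\eta)\le Q\eta$.

If $\eta(x)=Q^{-1/2}$, then $t(x)^{-2}\lesssim Q$ by Lemma 2.2. Singular values of this kind contribute $O(rQ)$ to $\sum t(\sigma_k)^{-2}$.

Otherwise, $\operatorname{Im}F(x+i\eta)=Q\eta$ at $\eta=\eta(x)$, and so
$$\int_{\lambda>c_+}\frac{\eta^2\,\mathsf N(d\lambda)}{(x-\lambda)^2+\eta^2}\ge\frac{Q\eta^2}2 .$$
The mass above $c_+$ is at most $r$. Hence $\eta\le\sqrt{2r/Q}=o(\sqrt n)$, and for each dyadic size $\eta$, an $\eta$-separated set of such points has $O(r/(Q\eta^2))$ elements. By Lemma A.1, the window around each element contributes $\prec Q^2\eta^2$.

Summing over dyadic sizes gives $\sum_{\sigma_k>x_+}t(\sigma_k)^{-2}\prec rQ\asymp\mathcal R/M$. Corollary 3.2(a) completes the proof. ∎

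### A.8 Proofs of Propositions 4.3 and 1.3

In this subsection, $U\lessapprox V$ means $|U|\le M^CV$ with $C$ absolute, and with overwhelming probability when $U$ is random. We write $U\approx V$ when the reverse bound also holds. We choose $\delta$ so that each of these finitely many factors $M^C$ is at most $\min(r,s)^{1/100}$. Put $\mu=\mu_{\mathbf X}$.

**Step 1: expansion at the edge.** Write $\Omega=n+w_c+Ap$, with $p=u+iv$. Suppose $|p|\le M^2$ and $v\ge M^{-4}$. Since $\operatorname{Im}w\ge Av$, we have $|\chi|\le2r/(Av)\lessapprox s^{-2}$. Hence $(w-w_c)/A-p\lessapprox1/s$, and (2.3) gives
$$Z(p):=\frac{\zeta-c_+^2}{2c_+\kappa}=p^2+\int\frac{\mu(d\xi)}{p-\xi}+O(M^C/s),\qquad\frac F{\rho_*}=p+O(M^C/s).\tag{A.8}$$
Cauchy's estimates allow differentiation of these expansions on slightly smaller domains. We write $p(z)$ for the value corresponding to $\Omega(z^2)$.

Apply Lemma 2.2 at the point where $p=CMe^{i\pi/4}$. It shows that $|p(z)|\lesssim M$ on a box $\mathcal B(c_+,t_0)$, with $t_0\asymp M^2\kappa$, whose base contains $[x_-,x_+]$. Applying it at the point where $p=M+i$ gives $p(x_+)=M+O(1)$. By Proposition 4.1, $\operatorname{Re}p(x_-)=O(M^{-2})$.

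Let $I(u,v)=\int|p-\xi|^{-2}\mu(d\xi)$. From (A.8),
$$\operatorname{Im}Z/v=2u-I+O(M^C/s).\tag{A.9}$$
At a point of the box with $v\ge M^{-2}$, the left side is nonnegative. Therefore
$$|Z'|\ge2|p|-2u-O(M^C/s)\gtrsim v^2/|p|.$$
Also $|Z'|+|Z''|\lessapprox1$. By the inverse function theorem, $p(z)$ continues analytically to a disc of radius $\ell\approx\kappa$ about that point, and on this disc
$$\operatorname{osc}p\le M^{-3},\qquad|D|\approx s,\qquad F'\lessapprox s,\qquad F''\lessapprox s/\kappa .\tag{A.10}$$

**Step 2: cells of low density.** Put $T=r^{1/20}$. Divide $[x_-,x_+]$ into cells with length between $T/(2\sqrt s)$ and $T/\sqrt s$. This length is much smaller than $\ell$. Call a cell *regular* if it contains a point with $\operatorname{Im}p\ge M^{-2}$.

Let $x$ belong to a cell that is not regular, and suppose $t(x)\le t_0$. Then $\operatorname{Im}p(x+it(x))\le2M^{-2}$. Otherwise, (A.10) would give $t(x)\approx s^{-1/2}\ll\ell$, and hence $\operatorname{Im}p(x)\ge M^{-2}$.

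Apply Lemma A.1 with $V_0\asymp M\rho_*$ and $V\asymp\rho_*/M^2$. By Corollary 3.2(a), the cells that are not regular contribute $\prec\mathcal R/M$ to $\sum(\hat d_k-d_k)^2$. In expectation, this also bounds their contribution to the conditional variances.

Regular cells contain $\lessapprox r$ singular values in total. By Corollary 3.2(b),
$$\sum_{\text{regular}}(\hat d_k-h(\sigma_k))^2\lessapprox r^{2/7}s.\tag{A.11}$$

**Step 3: a regular block.** Fix a regular cell with midpoint $x_0$. By Proposition 2.3, it contains $N\approx T\sqrt r$ singular values. The gaps between them, and between them and the ends of the cell, are $\lessapprox1/\rho_*$.

Let $U,V$ be the corresponding singular vectors and $\Sigma$ the diagonal matrix of these singular values. Let $H$ be the symmetric part of $U^t\mathbf XV$. Its diagonal entries are the $d_k$ of the cell.

Let $\xi$ be a unit vector and $t=\sqrt{N/s}\ll\ell$. By invariance of Haar measure, $\mathbb E[e^{\pm t\xi^tH\xi}\mid\sigma]$ is the right side of (3.1), with the singular values of the cell replaced by the eigenvalues of $\Sigma\pm t\xi\xi^t$. By Ky Fan's inequality, these eigenvalues are majorized by the list obtained by adding $t$ to the largest entry of $\Sigma$, or respectively by subtracting $t$ from the smallest. Since $\Phi$ is symmetric and convex, Proposition 3.1 and (A.10) give
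$$\log\mathbb E\bigl[e^{\pm t(\xi^tH\xi-h(x_0))}\mid\sigma\bigr]\le M^C(st^2+\sqrt s\,Tt+1)\lessapprox N .$$
A union bound over a $1/4$-net of size $9^N$ yields
$$\|H-h(x_0)I_N\|\lessapprox\sqrt{Ns}.$$

Let $\mathcal G$ be generated by $\sigma$ and the $SO(N)$ conjugacy class of $H$. Let $\bar d$ and $\bar\sigma$ denote averages over the cell. Rotating $U$ and $V$ by the same matrix preserves Haar measure and conjugates $H$. Given $\mathcal G$, the pair
$$B=(H-\bar dI_N)/\sqrt s,\qquad\Lambda=\sqrt s\,(\Sigma-\bar\sigma I_N)$$
therefore follows the model of Proposition 3.3, with $\beta\lessapprox1$. We obtain a $\mathcal G$-measurable affine function $L$, with slope $L'\lessapprox s$, such that
$$\sum_k\bigl(\mathbb E[d_k\mid\mathcal G]-L(\sigma_k)\bigr)^2\lessapprox sT^4,\qquad\sum_k\operatorname{Var}(d_k\mid\mathcal G)-NL'\lessapprox sT^2\sqrt N .\tag{A.12}$$

**Step 4: identification of $L$.** Take $j<k$ in the cell. Moving $\sigma_k$ to $\sigma_j$ produces the same unordered list as moving each $\sigma_l$, for $j<l\le k$, to $\sigma_{l-1}$. By (3.1) and Proposition 3.1,
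$$\log\mathbb E\Bigl[\exp\sum_{l=j+1}^k(\sigma_{l-1}-\sigma_l)d_l\Bigm|\sigma\Bigr]\le\int_{\sigma_k}^{\sigma_j}h+(\log n)^5 .$$
Jensen's and Markov's inequalities give, with overwhelming probability,
$$\sum_{l=j+1}^k(\sigma_{l-1}-\sigma_l)\,\mathbb E[d_l\mid\mathcal G]\le\int_{\sigma_k}^{\sigma_j}h+2(\log n)^5 .$$
Moving $\sigma_j$ down to $\sigma_k$ gives the opposite inequality, with error $-2(\log n)^5$, for the Riemann sum that uses the other endpoints.

By (A.12) and the gap bound, replacing either sum by $\int L$ costs $\lessapprox T^2\sqrt{N/r}+T/\sqrt r\lessapprox1$. Thus
$$\int_{\sigma_k}^{\sigma_j}(L-h)\lessapprox1\qquad\text{for all }j<k\text{ in the cell}.$$
By (A.10), $h$ differs from its tangent at $x_0$ by $\lessapprox T^2\sqrt{s/r}\le\sqrt s/T$ on the cell. Using the two halves of the cell, we find
$$L-h\lessapprox\sqrt s/T,\qquad L'-h'\lessapprox s/T^2 .$$
Together with (A.12), this shows that
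$$\sum_k\operatorname{Var}(d_k\mid\mathcal G)\qquad\text{and}\qquad\sum_k\mathbb E[(d_k-h(\sigma_k))^2\mid\mathcal G]$$
both equal $Nh'(x_0)+O(M^CNs/T^2)$. In expectation, $\sum_k\operatorname{Var}(d_k\mid\sigma)$ lies between them.

Now sum over the regular cells, and use Proposition 2.3, (A.11) and Cauchy–Schwarz. Both quantities in Proposition 4.3 equal
$$\frac1\pi\int_{\text{regular}}\rho\,dh+O(\mathcal Rn^{-\gamma})\tag{A.13}$$
for some $\gamma>0$.

**Step 5: the area.** By Lemma 2.1, the curve $p(x)$ is a graph $v=v(u)$, traversed from left to right. By (A.8), the main term in (A.13) is
$$\mathcal R\Bigl(\int_{\text{regular}}v\,du+O(M^C/s)\Bigr).$$
The other cells contribute $O(1/M)$ to $\int v\,du$, because $v\le M^{-2}$ there. The range $|u|\lesssim M^{-2}$ also contributes $O(1/M)$, because $v\lesssim M$.

For $M^{-2}\le u\le2M$, let $v_\mu(u)$ be the height of the set defining $\mathcal A(\mu)$. Jensen's inequality gives $\partial_v(1/I)\ge2v$. Hence $2u-I\ge M^{-C}$ at $v=v_\mu+M^{-3}$. Likewise, $2u-I\le-M^{-C}$ at $v=v_\mu-M^{-3}$, provided $v_\mu\ge2M^{-3}$. By (A.9) and Lemma 2.1,
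$$|v(u)-v_\mu(u)|\le2M^{-3}.$$
The curve runs from $u=O(M^{-2})$ to $u=M+O(1)$. Lemma 4.4 therefore gives
$$\int_{\text{regular}}v\,du=\mathcal A(\mu)+O(M^{-1}\log M),$$
which proves Proposition 4.3. ∎

*Proof of Proposition 1.3.* Here $\mu=\delta_0$. For $1/4\le u\le1/3$, the limiting curve is $v^2=1/(2u)-u^2$, and on it $p^2+1/p=4u^2-1/(2u)<-1$. By (A.8), there is an interval below $c_+$, of length comparable to $\kappa$, on which $h\asymp\rho\asymp\rho_*$. With overwhelming probability it contains at least $cr$ singular values. By Corollary 3.2(b), each of them has $d_k\asymp\rho_*$. Setting these coefficients to zero costs at least $c\,r\rho_*^2$. ∎

### A.9 Proof of Lemma 4.4

Let $E_v=\{u>0:I(u,v)\ge2u\}$. Since $I\le v^{-2}$ and $\int_{\mathbb R}I\,du=\pi/v$,
$$E_v\subset\bigl(0,\tfrac1{2v^2}\bigr],\qquad|E_v|^2\le\int_{E_v}2u\,du\le\frac\pi v .$$
Integrating $\min(\sqrt{\pi/v},1/(2v^2))$ over $v>0$ gives $\mathcal A(\mu)\le\frac32(4\pi)^{1/3}$.

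The area over $u\le U^{-2}$ is at most $\sqrt2/U$. Over $u\ge U$ we have $v\le1$, and the section at height $v$ has length at most $\min(\sqrt{\pi/v},\pi/(2Uv))$. This proves the tail bound.

Weak convergence of $\mu$ implies pointwise convergence of $I$. The set $\{I=2u\}$ is null because $I$ decreases strictly in $v$. Dominated convergence and the tail bound give continuity.

Finally, for $\mu=\delta_{3/2}$ the boundary is $v^2=(u-\tfrac12)^2(2-u)/u$. Hence
$$\mathcal A(\delta_{3/2})=\int_0^2\bigl|u-\tfrac12\bigr|\sqrt{\frac{2-u}u}\,du=\frac{3\sqrt3}4 .\qquad∎$$
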